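# Error estimates in Hilbert scales for the identification of discontinuous diffusion coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the diffusion coefficient in a periodic planar elliptic equation from $L^2$ measurements of finitely many states. The coefficient is piecewise Hölder continuous, may jump by any factor across disjoint smooth curves, and has smoothness $0<\mu\le1$ in the $L^2$ sense. We use Tikhonov regularization with a Sobolev penalty of any order $s>\mu$, a pointwise bound which the solution satisfies strictly, and the discrepancy principle. We prove that the global minimizers have error $O(\delta^{\mu/(1+\mu)})$ under a stability condition, which three explicit experiments always satisfy. The two-sided estimates on which the theory of Hilbert scales rests fail for this problem. We replace them by a construction of smooth, slightly oscillating coefficients, modelled on the theory of isometric embeddings. Finally, a worst-case example shows that for $\mu<1$ the exponent is optimal and that Newton-type methods in Hilbert scales may never reach the discrepancy level, however good the initial guess.

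## 1. Introduction

This paper is concerned with an ill-posed equation

$$F(x)=y \tag{1.1}$$

in which $F$ maps the logarithm $x$ of the diffusion coefficient in

$$-\nabla\cdot(e^{x}\nabla u)=f \tag{1.2}$$

to finitely many states $u$, observed in $L^2$. We denote the sought solution by $x^\dagger$ and suppose that, in place of $y$, we are given $y^\delta$ with

$$\|y^\delta-y\|\le\delta . \tag{1.3}$$

Regularization in a Hilbert scale $(X_r)$ penalizes the norm of a space $X_s$. The smoothness $\mu$ of $x^\dagger$ is unknown in practice, so it matters whether a choice $s>\mu$ does any harm. For linear problems Natterer [21] showed that it does not. Jin [13] obtained the optimal rate $O(\delta^{\mu/(a+\mu)})$ for a family of Newton-type methods in the whole range $0\le\mu\le a+2s$. He assumed a factorization $F'(x)=R_xF'(x^\dagger)$ with $R_x$ close to the identity, and

$$c_1\|h\|_{-a}\le\|F'(x)h\|\le c_2\|h\|_{-a} \tag{1.4}$$

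with the same smoothing index $a$ for all $x$ near $x^\dagger$. Inexact Newton methods were analysed under (1.4) in [14]. Hofmann and Mathé [10] treated nonlinear Tikhonov regularization with $s>\mu$ under the related condition

$$c_1\|x-x^\dagger\|_{-a}\le\|F(x)-F(x^\dagger)\|\le c_2\|x-x^\dagger\|_{-a}, \tag{1.5}$$

and conditions of this type also underlie the later developments [11, 19]. The upper bound in (1.5) guarantees that $x^\dagger$ can be smoothed by a linear operator without changing the data too much.

For (1.2) the case $s>\mu$ is of particular interest, since the coefficients met in groundwater flow and in composite materials have jumps. The convergence rates in [12, 22, 24] require coefficients which are at least Lipschitz continuous. Discontinuous coefficients are admitted in [9], which uses a total variation penalty, data in $H^1$ and a source condition. Stability estimates for $H^1$ data are given in [3].

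There is a simple reason why the theory of Hilbert scales does not apply. The natural smoothing index for (1.2) is $a=1$, and an oscillation of amplitude $\ell^\mu$ and wavelength $\ell$ has size $\ell^{1+\mu}$ in $X_{-1}$. By homogenization, however, it changes the effective coefficient by an anisotropic term of size $\ell^{2\mu}$, which is much larger when $\mu<1$. The data see this term, and linear smoothing removes it.

We show that in the periodic planar case Tikhonov regularization nevertheless has the rate $O(\delta^{\mu/(1+\mu)})$ for every $s>\mu$. The result holds for piecewise Hölder coefficients of arbitrary contrast with smooth interfaces, given suitable experiments. For piecewise smooth coefficients the rate is $O(\delta^{1/3})$. The main step is to construct a scalar coefficient, smooth on the scale $\ell$, whose states differ from the true ones by $O(\ell^{1+\mu})$. We mollify in harmonic coordinates and then restore the lost anisotropy exactly by four small plane waves.

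The construction draws on several known ideas. That oscillating scalar coefficients can imitate anisotropic ones goes back to Marino and Spagnolo [18]. The regularity of states in harmonic coordinates was exploited by Owhadi and Zhang [23], and the description of planar coefficients by Hessians is found in [6]. The quadratic estimate for mollification comes from [4, 5]. The correction by waves is that of Nash [20]; absorbing the errors into the amplitudes follows Källén [15], and the use of an elliptic fixed point problem is in the spirit of Günther [8].

The method and the main results are stated in section 2.2 and proved in sections 2.3–2.5. In section 3 we give an example for $\mu<1$. It shows that the rate is optimal, that (1.4) and (1.5) fail, and that the conclusion of [13] does not extend to (1.2).

## 2. Tikhonov regularization in Hilbert scales

### 2.1. Hilbert scales

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$, $X=L^2(\mathbb T)$ and $L=I-\Delta$. The scale induced by $L$ consists of the spaces $X_r=H^r(\mathbb T)$ with norms $\|x\|_r=\|L^{r/2}x\|$, and (see [7])

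$$\|x\|_r\le\|x\|^{1-r/s}\|x\|_s^{r/s},\qquad 0\le r\le s. \tag{2.1}$$

The supremum norm is denoted by $\|\cdot\|_\infty$.

To include jumps at their exact smoothness we use slightly larger spaces. Put

$$\Omega(g,\ell):=\sup_{|h|\le\ell}\|g(\cdot+h)-g\|,$$

and for $0<\mu\le1$ let $N_\mu$ be the Nikolskii space of all $g\in X$ with $\Omega(g,\ell)=O(\ell^\mu)$. It contains $X_\mu$ and the Hölder space $C^\mu$. Products and Lipschitz functions of bounded elements of $N_\mu$ belong to $N_\mu$. Moreover $\Omega(g,\ell)^2$ is comparable with $\ell^{-2}\iint_{|t-t'|<\ell}|g(t)-g(t')|^2$, so $N_\mu$ is invariant under bi-Lipschitz changes of variable.

Fix a smooth radial function $\varrho\ge0$ of integral one, supported in the unit disc. Let $g_\ell$ denote the convolution of $g$ with $\ell^{-2}\varrho(\cdot/\ell)$. For $g\in N_\mu$ and $0<\ell\le1$ we have the standard estimates

$$\|g-g_\ell\|_r\le C\ell^{\mu-r}\quad(0\le r<\mu),\qquad \|g_\ell\|_s\le C\ell^{\mu-s}\quad(s>\mu). \tag{2.2}$$

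Since $\varrho$ is even, we also have

$$\|g-g_\ell\|\le C\ell^{1+\mu}\qquad\text{if }\nabla g\in N_\mu . \tag{2.3}$$

Throughout, $C$ and $c$ are positive constants independent of $\ell$, $\delta$ and $y^\delta$.

### 2.2. The method

By an *experiment* we mean a pair $(q,f)$ consisting of a mean gradient $q\in\mathbb R^2$ and a source $f\in L^\infty(\mathbb T)$ of mean zero. For $x\in L^\infty(\mathbb T)$, equation (1.2) has a unique solution $u(t)=q\cdot t+w(t)$ with $w=w(x;q,f)\in H^1(\mathbb T)$ of mean zero. Given $m$ experiments and an arbitrary number $b>0$, we set

$$F(x):=\big(w(x;q_i,f_i)\big)_{i=1}^m\in Y:=X^m,\qquad D(F):=\{x\in X:\|x\|_\infty\le b\}.$$

We write $\sigma=e^{x^\dagger}$ and denote the corresponding states by $u_1,\dots,u_m$.

We call $x^\dagger$ *piecewise Hölder* if it is Hölder continuous away from a set $\Gamma$ and up to $\Gamma$ from either side. Here $\Gamma$ is a finite, possibly empty, union of pairwise disjoint simple closed curves in $\mathbb T$ with Hölder continuous tangent. Our condition on the solution is

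$$x^\dagger\text{ is piecewise Hölder},\qquad \|x^\dagger\|_\infty<b,\qquad x^\dagger\in N_\mu\ \text{ for some }0<\mu\le1 . \tag{2.4}$$

Our condition on the experiments is

$$\|h\|\le C\sum_{i=1}^m\|\nabla\cdot(h\nabla u_i)\|_{-1},\qquad h\in X. \tag{2.5}$$

Let $s>\mu$ and $x_0\in X_s$, and let $\{\alpha_n\}$ be a positive sequence tending to zero with $1\le\alpha_n/\alpha_{n+1}\le p$ for some constant $p$. Let $x_n$ be any global minimizer of

$$\|F(x)-y^\delta\|^2+\alpha_n\|x-x_0\|_s^2\qquad\text{over }D(F)\cap X_s . \tag{2.6}$$

Minimizers exist because $X_s$ is compactly embedded in $X$ and, by the energy estimate and dominated convergence, $F$ is continuous on $D(F)$. Given $\tau>1$, we let $n_\delta$ be the first index for which

$$\|F(x_{n_\delta})-y^\delta\|\le\tau\delta . \tag{2.7}$$

**Theorem 2.1.** *Let (2.4) and (2.5) hold, and let $s>\mu$ and $\tau>1$. Then there is $\delta_0>0$ such that for $0<\delta\le\delta_0$ the index $n_\delta$ is finite and, for each $0\le r<\mu$,*

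$$\|x_{n_\delta}-x^\dagger\|_r\le C\delta^{\frac{\mu-r}{1+\mu}} . \tag{2.8}$$

*Condition (2.5) follows from (2.4) whenever the experiments include $(e_1,0)$, $(e_2,0)$ and one with $f\neq0$, where $e_1,e_2$ are the coordinate vectors. For such experiments and $\mu<1$, the constants $C$ and $\delta_0$ are uniform for $x^\dagger$ in any bounded subset of $C^\mu$ on which $\|x^\dagger\|_\infty\le b'<b$.*

The proof rests on the following approximation theorem, in which one coefficient serves for all experiments at once.

**Theorem 2.2.** *Let (2.4) hold and let $s>\mu$. Then for every sufficiently small $\ell>0$ there is $z\in D(F)\cap X_s$ such that*

$$\|z-x^\dagger\|\le C\ell^{\mu},\qquad \|z\|_s\le C\ell^{\mu-s}, \tag{2.9}$$

*and, for every experiment $(q,f)$,*

$$\|w(z;q,f)-w(x^\dagger;q,f)\|\le C\ell^{1+\mu}\,(|q|+\|f\|_\infty). \tag{2.10}$$

Some remarks are in order before the proofs.

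**Remark 2.1.** If the Hölder exponent of the pieces is $\gamma$, then $x^\dagger\in N_\mu$ with $\mu=\min\{\gamma,1/2\}$, and with $\mu=\gamma$ if $\Gamma$ is empty. For $\gamma\ge1/2$ we thus obtain the $L^2$ rate $O(\delta^{1/3})$ for all $s>1/2$ and jumps of any size. The method uses no knowledge of $\Gamma$, and none of $\mu$ beyond $s>\mu$. No smallness of $x_0-x^\dagger$ is required.

**Remark 2.2.** Truncation of the Fourier series of $x^\dagger$ at frequency $1/\ell$ also gives (2.9). The example in section 3 shows that it cannot in general give a better order than $\ell^{2\mu}$ in (2.10).

**Remark 2.3.** Theorem 2.1 concerns global minimizers of the usual output least squares functional, and we give no algorithm for finding them. If $\mu$ is known, the same $L^2$ rate can be deduced from (2.5) for an equation error method applied to mollified data; compare [16]. We do not treat bounded domains, interfaces with corners, or dimensions above two.

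### 2.3. Harmonic coordinates

From now until the end of section 2 we assume (2.4). Let $U:\mathbb R^2\to\mathbb R^2$ be the map whose components are the states of $x^\dagger$ for the experiments $(e_1,0)$ and $(e_2,0)$. Thus $U-\mathrm{id}$ is periodic. We use the following known results.

(a) For a piecewise Hölder coefficient and a bounded source, the gradient of a state is bounded, and it is Hölder continuous away from $\Gamma$ and up to $\Gamma$ from either side [17].

(b) For any measurable periodic coefficient lying between two positive constants, $U$ is a homeomorphism of $\mathbb R^2$ and $\det DU>0$ almost everywhere [1].

(c) Nonconstant quasiregular maps are open, discrete and sense-preserving. A $K$-quasiconformal map of the plane grows at most polynomially and has a quasiconformal inverse. A nonconstant locally uniform limit of such maps is $K$-quasiconformal. Those which fix the origin and have maximum modulus one on the unit disc form a compact family, for locally uniform and weak $H^1_{\rm loc}$ convergence [2].

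Subtracting the equation for a state $u$ from its translate and using (a), we obtain from the energy estimate that $\Omega(\nabla u,\ell)\le C(\Omega(\sigma,\ell)+\ell)$. Hence

$$\nabla u\in N_\mu\cap L^\infty\qquad\text{for every state }u\text{ of }x^\dagger. \tag{2.11}$$

**Lemma 2.1.** *There holds $\det DU\ge c>0$, and $U$ is bi-Lipschitz.*

**Proof.** By (a) and (b), the first claim follows if no one-sided limit of $\det DU$ vanishes. Suppose that one does, say at the origin. Then $u=q\cdot U$ has a vanishing one-sided gradient there for some $q\neq0$. If the origin lies on $\Gamma$, the transmission conditions show that the other one-sided gradient vanishes too.

Define $v$ by $\nabla v=\sigma(-\partial_2u,\partial_1u)$ and put $\phi=u+iv$, normalized by $\phi(0)=0$. By (a) there is $\gamma'>0$ such that, for small $r$,

$$M(r):=\max_{|t|\le r}|\phi(t)|\le Cr^{1+\gamma'} . \tag{2.12}$$

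The map $\phi$ is quasiregular. It is the sum of a bounded map and a linear map of determinant $\int_{\mathbb T}\sigma|\nabla u|^2>0$. It therefore has degree one and is quasiconformal.

Let $\phi^0=u^0+iv^0$ be any limit of $\phi(r\,\cdot)/M(r)$ along a sequence $r\to0$. It is quasiconformal. After a rotation, it solves the same first-order system with a coefficient equal to constants $\sigma_\pm$ on the half-planes $\pm t_2>0$. On the upper half-plane consider

$$u^0(t_1,t_2)-u^0(t_1,-t_2)\qquad\text{and}\qquad\sigma_+u^0(t_1,t_2)+\sigma_-u^0(t_1,-t_2).$$

These harmonic functions have zero Dirichlet and zero Neumann data respectively. By reflection and polynomial growth they are polynomials. Thus $\phi^0$ is a polynomial on each half-plane.

Let $k\ge1$ be the highest degree which occurs. The part of degree $k$ is the limit of $R^{-k}\phi^0(R\,\cdot)$ as $R\to\infty$, so it is a homeomorphism. The zero set of its real part is therefore homeomorphic to a line. This set consists of $2k$ rays, whence $k=1$.

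Every limit $\phi^0$ is thus homogeneous of degree one. It follows that $M(r/2)/M(r)\to1/2$, which contradicts (2.12).

Hence $\det DU\ge c$. In particular $U$ is quasiconformal, and the weak derivative $(DU)^{-1}\circ U^{-1}$ of its inverse is bounded. □

**Lemma 2.2.** *If the first two experiments are $(e_1,0)$ and $(e_2,0)$, and $f_3\ne0$, then (2.5) holds.*

**Proof.** Write $h=h_0+\lambda\sigma$, where $\lambda\in\mathbb R$ is chosen so that $\int h_0|DU|^2=0$. For $i=1,2$ we have $\nabla\cdot(h_0\nabla u_i)=\nabla\cdot(h\nabla u_i)$. So there are periodic divergence-free fields $J_i$ with

$$\|J_i-h_0\nabla u_i\|\le Cd,\qquad d:=\sum_{j=1}^2\|\nabla\cdot(h\nabla u_j)\|_{-1}.$$

For such fields $\int\det(J_1,J_2)=\det(\int J_1,\int J_2)$. The left-hand side is at least $\int h_0^2\det DU-Cd(\|h_0\|+d)$. On the right-hand side,

$$\int J_i\cdot e_j=\int J_i\cdot\nabla u_j=\int h_0\nabla u_i\cdot\nabla u_j+O(d).$$

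The last integrals form a symmetric matrix of trace zero, whose determinant is not positive. Hence the right-hand side is at most $Cd(\|h_0\|+d)$, and lemma 2.1 gives $\|h_0\|\le Cd$. Finally,

$$|\lambda|\,\|f_3\|_{-1}\le\|\nabla\cdot(h\nabla u_3)\|_{-1}+C\|h_0\| .\qquad\square$$

We now use $\xi=U(t)$ as the independent variable. Put

$$T:=U^{-1},\qquad \kappa:=\frac{\sigma\circ T}{\det DT},\qquad H:=\kappa\,DT^{\top}DT,\qquad Q:=\operatorname{cof}H .$$

A change of variables gives

$$\int\sigma\,\nabla(v\circ U)\cdot\nabla(\tilde v\circ U)\,dt=\int Q\nabla v\cdot\nabla\tilde v\,d\xi . \tag{2.13}$$

The equations for $U$ therefore say that $\nabla\cdot Q=0$. Equivalently, the rows of the symmetric matrix $H$ are curl-free, that is,

$$\kappa\,DT^{\top}DT=\bar H+D^2\psi \tag{2.14}$$

with a constant matrix $\bar H$ and a periodic function $\psi$.

This calculation can be reversed. Let $(T',\kappa',\psi')$ solve (2.14), where $T'$ is bi-Lipschitz and sense-preserving, $T'-\mathrm{id}$ and $\psi'$ are periodic, and $\kappa'$ lies between two positive constants. Write $H'=\bar H+D^2\psi'$. Then $U':=T'^{-1}$ is, up to an additive constant, the map of harmonic coordinates for the scalar coefficient $e^z$, where

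$$z:=\tfrac12(\log\det H')\circ U' . \tag{2.15}$$

**Lemma 2.3.** *For such a solution of (2.14), with the same matrix $\bar H$, there holds*

$$\|w(z;q,f)-w(x^\dagger;q,f)\|\le C\,(|q|+\|f\|_\infty)\big(\|T'-T\|+\|\nabla(\psi'-\psi)\|\big).$$

*Here $C$ depends only on the bi-Lipschitz constants of $T,T'$ and the bounds for $\kappa,\kappa'$.*

**Proof.** We have $|U'\circ T-\mathrm{id}|=|U'\circ T-U'\circ T'|\le C|T-T'|$, so $\|U'-U\|\le C\|T'-T\|$. This settles the case $f=0$, and by linearity we may assume $q=0$.

We first recall a regularity property from [23]. There is $p_0>2$ such that periodic solutions of $-\nabla\cdot(Q\nabla v)=g$ satisfy

$$\|D^2v\|_{L^r}\le C\|g\|_{L^r},\qquad r\in\{2,p_0\}. \tag{2.16}$$

Indeed, mollifying $Q$ preserves its ellipticity and the relation $\nabla\cdot Q=0$, so it suffices to treat smooth $Q$. The equation then reads $-Q:D^2v=g$. With $\bar\partial=\frac12(\partial_1+i\partial_2)$ it implies $|\Delta v|\le k_0|4\bar\partial^2v|+C|g|$ for some $k_0<1$. The norm of $4\bar\partial^2\Delta^{-1}$ in $L^r$ tends to one as $r\to2$, and (2.16) follows. The same applies to $Q'=\operatorname{cof}H'$.

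Write $w=w(x^\dagger;0,f)$ and $w'=w(z;0,f)$, and put $v=w\circ T$. For $g\in X$ of mean zero, let $\tilde v\circ U'$ be a periodic solution of (1.2) with coefficient $e^z$ and source $g$. By (2.13),

$$\int gw'=\int f\,(\tilde v\circ U'),\qquad \int f\,(\tilde v\circ U)=\int Q\nabla v\cdot\nabla\tilde v,\qquad \int g\,(v\circ U')=\int Q'\nabla v\cdot\nabla\tilde v .$$

Consequently

$$\int g(w'-w)=\int f(\tilde v\circ U'-\tilde v\circ U)+\int(Q-Q')\nabla v\cdot\nabla\tilde v+\int g(v\circ U'-v\circ U)=:I_1+I_2+I_3 .$$

By (2.16) and the Sobolev embeddings,

$$\|D^2v\|_{L^{p_0}}+\|\nabla v\|_\infty\le C\|f\|_\infty,\qquad \|\nabla\tilde v\|_{L^r}\le C_r\|g\|\quad(r<\infty).$$

This gives $|I_3|\le C\|f\|_\infty\|g\|\,\|U'-U\|$. The same bound holds for $I_1$ because

$$|\tilde v(\xi)-\tilde v(\xi')|\le C|\xi-\xi'|\,(\mathcal M(\xi)+\mathcal M(\xi')),$$

where the maximal function $\mathcal M$ of $|\nabla\tilde v|$ satisfies $\|\mathcal M\|\le C\|g\|$.

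For $I_2$, put $\varphi=\psi-\psi'$. Cofactors of Hessians are divergence-free, so

$$I_2=-\int\tilde v\,\operatorname{cof}D^2\varphi:D^2v=\int(\operatorname{cof}D^2v)\nabla\varphi\cdot\nabla\tilde v .$$

Hölder's inequality yields $|I_2|\le C\|f\|_\infty\|g\|\,\|\nabla\varphi\|$. Taking $g=w'-w$ completes the proof. □

### 2.4. Approximation by smooth coefficients

In view of lemma 2.3, we have to approximate the rough solution $(T,\kappa,\psi)$ of (2.14) by smooth exact solutions. We begin with an approximate solution.

Write $V=(DT,\kappa)$ and $\Psi(V)=\kappa DT^\top DT$. By (2.11) and lemma 2.1, both $V$ and $H=\Psi(V)$ are bounded and belong to $N_\mu$. Mollification leaves the defect

$$R:=\Psi(V_\ell)-H_\ell ,$$

which is not small near the interfaces. We reduce it there by spreading it over a wider layer.

Fix $0<\varepsilon<1$, let $\mathcal N(\xi)=(2\pi)^{-1}\log|\xi|$, and define

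$$\chi:=(\mathcal N-\mathcal N_{\ell/\varepsilon})*\operatorname{tr}R,\qquad\text{so that}\qquad\Delta\chi=\operatorname{tr}R-(\operatorname{tr}R)_{\ell/\varepsilon}. \tag{2.17}$$

By the mean value property, the kernel in (2.17) is supported in the disc of radius $\ell/\varepsilon$. Its $L^1$ norm is $C(\ell/\varepsilon)^2$.

Let $\bar V(\xi)$ be the average of $V$ over the disc of radius $3\ell/\varepsilon$ about $\xi$, and let $\theta(\xi)^2$ be the average of $|V-\bar V(\xi)|^2$ over the same disc. Then

$$\|\theta\|_\infty\le C,\qquad\|\theta\|\le\Omega(V,3\ell/\varepsilon)\le C_\varepsilon\ell^\mu . \tag{2.18}$$

**Lemma 2.4.** *(i) For every $j\ge0$ there hold, on the disc of radius $\ell$ about $\xi$,*

$$\ell^{j+1}|D^{j+1}V_\ell|\le C_{j,\varepsilon}\,\theta(\xi),\qquad \ell^{j}|D^jR|+\ell^{j-2}|D^j\chi|\le C_{j,\varepsilon}\,\theta(\xi)^2 .$$

*(ii) There is $C_0$, independent of $\varepsilon$, such that for all sufficiently small $\ell$, depending on $\varepsilon$,*

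$$|R-D^2\chi|\le C_0\varepsilon,\qquad \det DT_\ell>0,\qquad|\log(\kappa_\ell\det DT_\ell)|\le\|x^\dagger\|_\infty+\varepsilon .$$

**Proof.** (i) On the disc of radius $2\ell/\varepsilon$ about $\xi$ we have $\ell^j|D^j(V_\ell-\bar V(\xi))|\le C_{j,\varepsilon}\theta(\xi)$ for all $j\ge0$. This contains the first estimate.

The defect $R$ is unchanged if we subtract from the polynomial $\Psi$ its affine Taylor polynomial at $\bar V(\xi)$. What remains is at least quadratic in $V-\bar V(\xi)$. Since $V$ is bounded, both terms of $R$ then have $j$th derivatives bounded by $C_{j,\varepsilon}\ell^{-j}\theta(\xi)^2$ on the same disc. The estimate for $\chi$ now follows from (2.17).

(ii) Consider the values of $R-D^2\chi$ and $\kappa_\ell\det DT_\ell$ at $\xi$. They are functionals of the restriction of $V(\xi+\ell\,\cdot)$ to the disc of radius $3/\varepsilon$. These functionals are independent of $\ell$ and continuous under bounded almost everywhere convergence.

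By (a) and lemma 2.1, $U(\Gamma)$ consists of disjoint $C^1$ curves, and $V$ is continuous up to them from either side. For any points $\xi_j$ and any $\ell_j\to0$, a subsequence of $V(\xi_j+\ell_j\,\cdot)$ therefore converges almost everywhere to a field which is constant on each side of a line. Its two values, possibly equal, are one-sided limits of $V$. It suffices to evaluate the functionals on such a field, which we again call $V$, with $\ell=1$.

Let $\mathbf n$ and $\mathbf e$ be unit vectors normal and tangent to the line. The rows of $DT$ and of $H$ remain curl-free in the limit. Hence $DT\,\mathbf e$ and $H\mathbf e$ are constant, and so is $\kappa=H\mathbf e\cdot\mathbf e/|DT\,\mathbf e|^2$. It follows that

$$\Psi(V_\ell)\mathbf e=\kappa\,(DT_\ell)^\top DT\,\mathbf e=H_\ell\mathbf e,\qquad \kappa_\ell\det DT_\ell=(\kappa\det DT)_\ell .$$

The second identity shows that $\kappa_\ell\det DT_\ell$ lies between two limiting values of $\sigma$.

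The first identity shows that $R=(\operatorname{tr}R)\,\mathbf n\otimes\mathbf n$. Since $\chi$ depends only on $\mathbf n\cdot\xi$, we also have $D^2\chi=\Delta\chi\;\mathbf n\otimes\mathbf n$. Thus

$$R-D^2\chi=(\operatorname{tr}R)_{1/\varepsilon}\;\mathbf n\otimes\mathbf n .$$

This is $O(\varepsilon)$, because $R$ is bounded independently of $\varepsilon$ and supported in a strip of width two. □

The next lemma removes the remaining defect exactly. Its constants do not depend on the period.

**Lemma 2.5.** *For each integer $k\ge1$ there are $\Theta_0>0$ and $C$ with the following property. Let $N\in\mathbb N$, and let $E,B_0,B_1,B_2$ be smooth, $N\mathbb Z^2$-periodic, symmetric matrix fields such that*

$$\Theta(t):=\|E\|^{1/2}_{C^{k+1}(\mathbb D_t)}+\sum_{j=0}^2\|B_j\|_{C^{k+1}(\mathbb D_t)}\le\Theta_0\qquad\text{for all }t,$$

*where $\mathbb D_t$ is the unit disc about $t$. Put $\omega:=\Theta*\exp(-\sqrt{1+|\cdot|^2})$. Then there are a periodic real function $\zeta$ and a diffeomorphism $\Phi=\mathrm{id}+\phi$, with $\phi$ periodic and $|D\phi|\le1/2$, such that*

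$$G:=I+E+D^2\zeta+B_0\zeta+B_1\partial_1\zeta+B_2\partial_2\zeta \tag{2.19}$$

*is at every point a positive multiple of $D\Phi^\top D\Phi$. Moreover $\zeta$, $\phi$ and $G-I$, together with their derivatives up to the orders $k+2$, $k+1$ and $k$ respectively, are bounded pointwise by $C\omega$.*

**Proof.** We may assume $\Theta\not\equiv0$. Then $0<\omega\le C\Theta_0$ and $|D^j\omega|\le C_j\omega$ for all $j$. The fields $\omega^{-2}E$ and $\omega^{-1}B_j$ are bounded in $C^{k+1}(\mathbb R^2)$ by a constant depending only on $k$.

Identify $\mathbb R^2$ with $\mathbb C$ and write $\partial=\frac12(\partial_1-i\partial_2)$. For a symmetric matrix $M$ put $M^\circ=\frac14(M_{11}-M_{22}+2iM_{12})$, so that $(D^2\zeta)^\circ=\bar\partial^2\zeta$. For $G$ and $D\Phi$ near $I$, the required proportionality is the Beltrami equation

$$\bar\partial\phi=\beta(G)(1+\partial\phi),\qquad\beta(G):=\frac{4G^\circ}{\operatorname{tr}G+2\sqrt{\det G}} .$$

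Taylor expansion gives

$$\beta(I+M)=M^\circ\big(1-\tfrac12\operatorname{tr}M\big)+O(|M|^3). \tag{2.20}$$

Substituting $\phi=\bar\partial\zeta+\eta$, we have to solve

$$\bar\partial\eta=W:=\beta(G)(1+\partial\bar\partial\zeta+\partial\eta)-\bar\partial^2\zeta . \tag{2.21}$$

We take $\zeta$ to be a sum of four waves with directions $\nu_1=(1,0)$, $\nu_2=(0,1)$, $\nu_3=(1,1)$ and $\nu_4=(1,-1)$. For a periodic complex function $\vartheta$ and a frequency $\lambda\in2\pi\mathbb N$, put

$$\zeta:=\sum_{j=1}^4\frac{4\omega A_j}{\lambda^2|\nu_j|^2}\cos(\lambda\nu_j\cdot t),\qquad A_{1,2}:=1\pm\tfrac12\operatorname{Re}\vartheta,\quad A_{3,4}:=1\pm\tfrac12\operatorname{Im}\vartheta .$$

The terms of $\bar\partial^2\zeta$ and $\partial\bar\partial\zeta$ in which both derivatives fall on the cosines are, respectively,

$$-\omega\sum_jA_j\frac{\nu_j^2}{|\nu_j|^2}\cos(\lambda\nu_j\cdot t)\qquad\text{and}\qquad-\omega\sum_jA_j\cos(\lambda\nu_j\cdot t).$$

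The complex numbers $\nu_j^2/|\nu_j|^2$ are $1,-1,i,-i$. Hence the non-oscillating part of the product of these two sums is

$$\tfrac12\omega^2\big(A_1^2-A_2^2+i(A_3^2-A_4^2)\big)=\omega^2\vartheta . \tag{2.22}$$

Let $K:=(\pi t)^{-1}-\varrho*(\pi t)^{-1}$. This kernel is supported in the unit disc, and $\bar\partial(K*g)=g-\varrho*g$. With $Z:=W+\omega^2\vartheta$, consider the map

$$(\vartheta,\eta)\longmapsto\big(\omega^{-2}(\varrho*Z),\ K*Z\big). \tag{2.23}$$

At a fixed point, $\bar\partial\eta=Z-\varrho*Z=W$, which is (2.21). We look for one in the set $\mathcal S$ of periodic pairs with

$$\|\vartheta\|_{C^{k+2,1/2}}\le C_1,\qquad\|\omega^{-2}\eta\|_{C^{k+1,1/2}}\le C_2 .$$

By (2.19), (2.20) and $\operatorname{tr}D^2\zeta=4\partial\bar\partial\zeta$, the terms of $W$ of first order in $\omega$ cancel. Those of second order are

$$-\bar\partial^2\zeta\;\partial\bar\partial\zeta+(E+B_0\zeta+B_1\partial_1\zeta+B_2\partial_2\zeta)^\circ .$$

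Using (2.22), we therefore have on $\mathcal S$, once $\Theta_0$ is small in terms of $C_1,\lambda,C_2$,

$$\omega^{-2}Z=\omega^{-2}E^\circ+\sum_{\nu}P_\nu(\vartheta)e^{i\lambda\nu\cdot t}+Z_1+Z_2 . \tag{2.24}$$

Here $\nu$ runs through a fixed finite subset of $\mathbb Z^2\setminus\{0\}$, and the $P_\nu$ are quadratic polynomials in $\operatorname{Re}\vartheta$ and $\operatorname{Im}\vartheta$. The function $Z_1$ collects the second order terms which contain some $B_j$ or a derivative of some $\omega A_j$. Each of these has a factor $\lambda^{-1}$. The function $Z_2$ collects the terms of order at least three. Thus

$$\|Z_1\|_\infty\le\frac{C(C_1)}\lambda,\qquad\|Z_1\|_{C^{k,1/2}}\le C(C_1,\lambda),\qquad\|Z_2\|_{C^{k,1/2}}\le C(C_1,\lambda,C_2)\,\Theta_0 .$$

To estimate $\varrho*Z$ we put all derivatives on $\varrho$ and integrate by parts once in the oscillating terms of (2.24). To estimate $K*Z$ we use the interior Schauder estimate for $\bar\partial$. Both kernels have compact support, and $\omega$ varies by a bounded factor on discs of fixed radius. We obtain

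$$\|\omega^{-2}(\varrho*Z)\|_{C^{k+2,1/2}}\le C+C(C_1)\lambda^{-1}+C(C_1,\lambda,C_2)\Theta_0,$$

$$\|\omega^{-2}(K*Z)\|_{C^{k+1,1/2}}\le C(C_1,\lambda)+C(C_1,\lambda,C_2)\Theta_0 .$$

Choose successively $C_1$, $\lambda$ and $C_2$ large, and then $\Theta_0$ small, all depending only on $k$. Then (2.23) maps $\mathcal S$ into itself.

The set $\mathcal S$ is convex and compact in $C^{k+2,1/4}\times C^{k+1,1/4}$, and (2.23) is continuous in that topology. Schauder's fixed point theorem provides a solution. The pointwise bounds follow from the definition of $\mathcal S$. Decreasing $\Theta_0$ if necessary gives $|D\phi|\le1/2$, so $\Phi$ is a diffeomorphism. □

**Proof of theorem 2.2.** Fix an integer $k\ge\max\{s,2\}$. By lemma 2.4(ii), for small $\ell$ the determinant of $DT_\ell$ is bounded below. Since $T_\ell-\mathrm{id}$ is periodic, $T_\ell$ is a diffeomorphism. Its bi-Lipschitz constant is bounded independently of $\varepsilon$ and $\ell$.

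For a periodic function $\zeta$ put

$$\psi':=\psi_\ell+\chi+\kappa_\ell\,(\zeta\circ T_\ell).$$

We have $\bar H+D^2(\psi_\ell+\chi)=\Psi(V_\ell)-(R-D^2\chi)$. The chain rule therefore gives

$$H':=\bar H+D^2\psi'=\kappa_\ell\,DT_\ell^\top(G\circ T_\ell)DT_\ell , \tag{2.25}$$

where $G$ has the form (2.19) with

$$E\circ T_\ell=-\kappa_\ell^{-1}DT_\ell^{-\top}(R-D^2\chi)DT_\ell^{-1}.$$

The fields $B_1\circ T_\ell$ and $B_2\circ T_\ell$ are linear in $DV_\ell$, and $B_0\circ T_\ell$ is linear in $D^2V_\ell$. Their coefficients are smooth functions of $V_\ell$.

Let $\varepsilon_1>0$, and choose an integer $N$ with $\varepsilon_1\ell/2\le1/N\le\varepsilon_1\ell$. We pass to the variable $Nt$, multiply $\zeta$ by $N^2$, divide $B_1$ and $B_2$ by $N$, and divide $B_0$ by $N^2$. This preserves the form (2.19).

For small $\varepsilon_1$, lemma 2.4 gives the following bounds on the unit disc about $NT_\ell(\xi)$, with $C$ independent of $\varepsilon$ and with $j\le k+1$:

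$$|E|\le\min\{C\varepsilon,\ C_\varepsilon\theta(\xi)^2\},\qquad|D^jE|\le C_\varepsilon\varepsilon_1\theta(\xi)^2\ \ (j\ge1),\qquad|D^jB_i|\le C_\varepsilon\varepsilon_1\theta(\xi).$$

If $\varepsilon_1$ is small enough in terms of $\varepsilon$, it follows that

$$\Theta(NT_\ell(\xi))\le\min\{C\sqrt\varepsilon,\ C_\varepsilon\theta(\xi)\}.$$

Thus lemma 2.5 applies when $\varepsilon$ is small.

We return to the original variable and put $T':=\Phi\circ T_\ell$. By (2.25), $H'$ is a positive multiple of $DT'^\top DT'$. So we have an exact solution of (2.14), and $T'$ and $\kappa'$ satisfy bounds independent of $\ell$. The corresponding function (2.15) is given by

$$z\circ\Phi=\log(\kappa_\ell\det DT_\ell)\circ T_\ell^{-1}+\tfrac12\log\det G . \tag{2.26}$$

Hence $\|z\|_\infty\le\|x^\dagger\|_\infty+C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$. We now fix $\varepsilon$ so small that $z\in D(F)$, and then fix $\varepsilon_1$. From here on the constants may depend on both.

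By (2.18) and Young's inequality, $\|\omega\|\le C\ell^\mu$ in the original variable. In this variable the bounds of lemma 2.5 read

$$\ell^{j-2}|D^j\zeta|\le C\omega,\qquad\ell^{j-1}|D^j\phi|\le C\omega,\qquad\ell^j|D^j(G-I)|\le C\omega .$$

Combining these with lemma 2.4(i), and with (2.3) applied to $T-\mathrm{id}$ and $\nabla\psi$, we get

$$\|T'-T\|+\|\nabla(\psi'-\psi)\|\le C\ell^{1+\mu},\qquad\|H'-H\|\le C\ell^\mu . \tag{2.27}$$

Estimate (2.10) now follows from lemma 2.3.

It remains to prove (2.9). For $1\le j\le k$, the $j$th derivatives of $T_\ell^{-1}$ and $\Phi^{-1}$ are $O(\ell^{1-j})$. Differentiating (2.26) therefore gives

$$\ell^j|D^jz|\le C\,(\theta\circ T_\ell^{-1}+\omega)\circ\Phi^{-1},\qquad1\le j\le k .$$

In particular $\|z\|_k\le C\ell^{\mu-k}$ and $\|\nabla z\|_\infty\le C\ell^{-1}$. Since $z\circ T'=\frac12\log\det H'$ and $x^\dagger\circ T=\frac12\log\det H$, we obtain from (2.27) that

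$$\|(z-x^\dagger)\circ T\|\le\|\nabla z\|_\infty\|T-T'\|+C\|H'-H\|\le C\ell^\mu .$$

This is the first estimate in (2.9). The second follows from (2.2) and from (2.1) applied to $z-x^\dagger_\ell$ between $X$ and $X_k$. □

### 2.5. Error estimates

The last lemma takes the place of the lower bound in (1.5).

**Lemma 2.6.** *Let (2.4) and (2.5) hold, and let $s>\mu$, $A>0$ and $0<\ell\le1$. If $x\in D(F)$ satisfies*

$$\|F(x)-y\|\le A\ell^{1+\mu},\qquad\|x\|_s\le A\ell^{\mu-s},$$

*then $\|x-x^\dagger\|_r\le C\ell^{\mu-r}$ for each $0\le r<\mu$, with $C$ independent of $x$ and $\ell$.*

**Proof.** Put $h=e^x-\sigma$ and $v_i=w(x;q_i,f_i)-w(x^\dagger;q_i,f_i)$, and let $d=\sum_i\|\nabla v_i\|$. Then

$$\nabla\cdot(e^x\nabla v_i)=-\nabla\cdot(h\nabla u_i), \tag{2.28}$$

so (2.5) gives

$$\|x-x^\dagger\|\le C\|h\|\le Cd . \tag{2.29}$$

Test (2.28) with $v_i$ and split $h\nabla u_i$ into its mollification and the remainder. In the term containing the mollification we integrate by parts. This yields

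$$c\|\nabla v_i\|^2\le C\ell^{-1}\|h\|\,\|v_i\|+\Omega(h\nabla u_i,\ell)\,\|\nabla v_i\| .$$

By (2.4) and (2.11) we have $\Omega(h\nabla u_i,\ell)\le C(\ell^\mu+\Omega(x,\ell))$. Summing over $i$ and using (2.29) and $\|v_i\|\le A\ell^{1+\mu}$, we find

$$d\le C\big(\ell^\mu+\Omega(x,\ell)\big). \tag{2.30}$$

Let $g=x-x^\dagger_\ell$. By (2.2) and (2.29),

$$\|g\|\le C(d+\ell^\mu),\qquad\|g\|_s\le C\ell^{\mu-s}.$$

For any $\varepsilon>0$ we have $\min\{2,t\}\le\varepsilon+C_\varepsilon t^s$ for all $t\ge0$. Parseval's identity therefore gives $\Omega(g,\ell)\le\varepsilon\|g\|+C_\varepsilon\ell^s\|g\|_s$, and so

$$\Omega(x,\ell)\le C\varepsilon d+C_\varepsilon\ell^\mu .$$

Inserting this into (2.30) with $\varepsilon$ small, we get $d\le C\ell^\mu$ and hence $\|g\|\le C\ell^\mu$. The assertion follows from (2.1) applied to $g$, together with (2.2). □

We can now prove the main result.

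**Proof of theorem 2.1.** Put $\tau_1=(1+\tau)/2$ and $\ell=c\,\delta^{1/(1+\mu)}$. We choose $c$ so small that the function $z$ of theorem 2.2 satisfies $\|F(z)-y^\delta\|\le\tau_1\delta$. The minimizing property of $x_n$ gives

$$\|F(x_n)-y^\delta\|^2+\alpha_n\|x_n-x_0\|_s^2\le\tau_1^2\delta^2+C\alpha_n\ell^{2(\mu-s)} . \tag{2.31}$$

Since $\tau_1<\tau$ and $\alpha_n\to0$, the index $n_\delta$ is finite.

If $n_\delta$ is not the first index, then (2.31) at $n_\delta-1$ implies

$$(\tau^2-\tau_1^2)\,\delta^2\le Cp\,\alpha_{n_\delta}\ell^{2(\mu-s)} .$$

If it is the first index, this inequality is trivial for small $\delta$. In either case (2.31) yields $\|x_{n_\delta}\|_s\le C\ell^{\mu-s}$. We also have $\|F(x_{n_\delta})-y\|\le(1+\tau)\delta\le C\ell^{1+\mu}$. Now (2.8) follows from lemma 2.6. The assertion about (2.5) is lemma 2.2.

Finally, let $x^\dagger$ range over a bounded subset of $C^\mu$, with $\mu<1$ and $\|x^\dagger\|_\infty\le b'<b$. Schauder theory bounds the periodic parts of the states uniformly in $C^{1,\mu}$. Closed balls of $C^\mu$ are compact in $C^{\mu/2}$, and $x^\dagger\mapsto DU$ is continuous from $C^{\mu/2}$ to $C^0$. Hence the lower bound in lemma 2.1 is uniform.

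It follows that $V$ is uniformly bounded in $C^\mu$ and that $\|\theta\|_\infty\le C_\varepsilon\ell^\mu$. So lemma 2.4(ii) holds for a uniform range of $\ell$. All other constants depend on $x^\dagger$ only through these bounds and through $b-b'$. □

## 3. An example

We take the three experiments

$$(e_1,0),\qquad(e_2,0),\qquad(0,\cos2\pi t_2), \tag{3.1}$$

to which theorem 2.1 applies, and we let $x_0=0$. We compare (2.6) with the Newton-type methods of [13], which for this initial guess read

$$\hat x_0=0,\qquad\hat x_{n+1}=L^{-s/2}g_{\alpha_n}(S_n^*S_n)S_n^*\big(y^\delta-F(\hat x_n)+F'(\hat x_n)\hat x_n\big). \tag{3.2}$$

Here $S_n=F'(\hat x_n)L^{-s/2}$ and the $g_\alpha$ are continuous filter functions. The choice $g_\alpha(\lambda)=(\alpha+\lambda)^{-1}$ gives the iteratively regularized Gauss–Newton method. In (3.2) we regard $F$ as defined on all of $L^\infty(\mathbb T)$.

**Theorem 3.1.** *Let $F$ be given by (3.1), and let $0<\mu<1$, $\tau\ge1$ and $\varepsilon>0$. There is a sequence of noise levels $\delta\to0$, and for each of them a trigonometric polynomial $x^\dagger$ with*

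$$\|x^\dagger\|_{C^\mu}+\|x^\dagger\|_\mu\le\varepsilon$$

*and data $y^\delta$, such that the following hold.*

*(i) The data satisfy $\|F(\pm x^\dagger)-y^\delta\|\le\delta$ for both signs, and $\|x^\dagger\|\ge c\,\delta^{\mu/(1+\mu)}$. Hence no method has a better worst-case order than $\delta^{\mu/(1+\mu)}$ on a ball of $C^\mu$ about the origin.*

*(ii) For every choice of $s\ge0$, $g_\alpha$ and $\{\alpha_n\}$, the iterates (3.2) satisfy $\|F(\hat x_n)-y^\delta\|>\tau\delta$ for as long as they are defined.*

**Proof.** For a large integer $N$ put

$$x^\dagger(t):=\rho\cos(2\pi t_2)\cos\big(2\pi N(t_1+t_2)\big),\qquad\rho:=c_0\varepsilon N^{-\mu}.$$

The norm bound holds if the constant $c_0$ is small. Let $\langle\cdot\rangle$ denote the average in $t_1$, and put $y^\delta:=\langle F(x^\dagger)\rangle$.

The components $w_i$ of $F(x^\dagger)$ have period $1/N$ in $t_1$. They differ by $O(\rho)$ in $H^1$ from the components of $F(0)$, which do not depend on $t_1$. By Poincaré's inequality,

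$$\|F(x^\dagger)-y^\delta\|\le C\rho/N=:\delta .$$

The function $-x^\dagger$ is the translate of $x^\dagger$ by $1/(2N)$ in $t_1$, so the same bound holds for $F(-x^\dagger)$. Since $\|x^\dagger\|=\rho/2$, this proves (i).

Next we show that

$$\|\langle w_1\rangle\|\ge c\rho^2\qquad\text{for large }N. \tag{3.3}$$

The equation for $w_1$ is $\nabla\cdot(\sigma\nabla w_1)=-\partial_1\sigma$. Let $v$ be the periodic solution of $\Delta v=-\partial_1x^\dagger$ with mean zero. Then

$$\Delta(w_1-v)=-\nabla\cdot((\sigma-1)\nabla w_1)-\partial_1(\sigma-1-x^\dagger),$$

so $\|\nabla(w_1-v)\|\le C\rho^2$. The frequencies of $x^\dagger$ are $\pm(N,N+1)$ and $\pm(N,N-1)$, whence $\partial_2v=-\frac12x^\dagger+O(\rho/N)$.

Averaging the equation for $w_1$ shows that $\langle\sigma\partial_2w_1\rangle$ is constant. With remainders measured in $L^2$, we conclude that

$$\begin{aligned}\partial_2\langle w_1\rangle&=\mathrm{const}-\langle(\sigma-1)\partial_2w_1\rangle\\&=\mathrm{const}+\tfrac12\langle(x^\dagger)^2\rangle+o(\rho^2)\\&=\mathrm{const}+\tfrac18\rho^2\cos4\pi t_2+o(\rho^2).\end{aligned}$$

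Testing with $\cos4\pi t_2$ gives (3.3).

Suppose now that $x$ is bounded and independent of $t_1$. Its states are determined by ordinary differential equations and have bounded gradients. Thus $F'(x)$ extends to a bounded operator from $X$ to $Y$. This operator commutes with the translations in $t_1$, and so does $L$. Since $y^\delta$ is independent of $t_1$, induction shows that the same is true of every $\hat x_n$.

For such a coefficient the state of the first experiment is $u=t_1$, so the first component of $F(\hat x_n)$ vanishes. By (3.3),

$$\|F(\hat x_n)-y^\delta\|\ge c\rho^2 .$$

This exceeds $\tau\delta$ for large $N$, because $\rho N\to\infty$. □

**Remark 3.1.** By (3.3) we have $\|F(x^\dagger)-F(0)\|\ge c\rho^2$, whereas $\|x^\dagger\|_{-a}\le C\rho N^{-a}$. Consider (1.4) or (1.5) on a neighbourhood of the origin in $C^\mu$, with the origin as reference solution. The upper bound forces $a\le\mu$. On the other hand $\|F'(0)h\|\le C\|h\|_{-1}$, so the lower bound forces $a\ge1$. Neither condition can therefore hold there for any $a$. Since truncation below frequency $N$ replaces $x^\dagger$ by zero, (3.3) also justifies remark 2.2.

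**Remark 3.2.** For $s>\mu$ and $\tau>1$, the uniform statement of theorem 2.1 applies to these data. For large $N$ the Tikhonov minimizer $x_{n_\delta}$ thus satisfies the discrepancy principle and has the optimal order of accuracy. It must depend on $t_1$, although the data do not, and so its translates form a continuum of global minimizers. The iteration (3.2) cannot break the symmetry in this way.

**Remark 3.3.** Theorem 3.1(ii) is a worst-case statement: the noise is specially chosen and $x^\dagger$ varies with $\delta$. It leaves open whether a Newton-type method with random perturbations, or one which uses directions of negative curvature of (2.6), can attain (2.8).
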